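\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Hh}{\mathcal H}
\newcommand{\K}{\mathcal K}

\title{Asymptotic Representations for Adaptive Experiments with Many Batches: Two Arms versus Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
When an adaptive experiment has a fixed number of batches, its limit distributions are generated by a rule in a Gaussian bandit with one independent randomizer. We ask whether this remains true when the number of batches is unrestricted. It does for two arms, at any finite set of reporting dates. More generally, it does whenever one pair of arms jointly, and every other arm separately, is sampled at a rate bounded away from zero. It fails for three arms. We construct nonrandomized designs, with a number of batches growing arbitrarily slowly, whose final sample shares converge under every local parameter to laws that no rule in the Gaussian bandit produces. The construction also gives a three-armed allocation problem with a bounded continuous reward and no optimal design.
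\end{abstract}

\section{Introduction}

The large-sample analysis of an adaptive experiment is much easier if the experiment can be replaced by a Gaussian one. \citet{HP} justify this replacement for batched designs. Whenever the allocations and statistics have limits under every local parameter, a single rule in a Gaussian bandit generates all of those limits. The rule uses the Gaussian observations and one uniform variable $U$, drawn independently before the experiment begins. This variable accounts for everything in the original data that the scores do not capture. The theorem allows any number of arms, but holds the number of batches fixed.

The statement still makes sense without that restriction. Each arm becomes a Brownian motion with unknown drift, and a rule chooses how fast to read each one, using $U$ and what it has read so far. In this paper we ask whether the statement is still true.

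The answer depends on the number of \emph{unprotected} arms, those that the design may stop sampling. Suppose that the unprotected arms as a group, and each of the other arms, are sampled at some guaranteed rate. If at most two arms are unprotected, the representation holds for every sequential design, with no continuity or Markov condition on the assignment rule (Theorem \ref{thm:two}). If three are unprotected, it can fail, even for the final sample shares alone and however slowly the number of batches grows (Theorem \ref{thm:three}). In our example, no design in the Gaussian bandit is as informative as the limit of the actual experiments. To our knowledge, this is the first such example.

The fixed-batch theory has been applied to testing and policy choice by \citet{Ad23}, \citet{CA}, and \citet{Hig}. For fully sequential experiments, \citet{KW} and \citet{FG} derive diffusion limits of particular classes of algorithms, and \citet{Ad25} characterizes optimal risk. Closest in aim is \citet{Ad26}, who develops a continuous-time representation through the empirical allocation process. Our counterexamples show that an exact and general representation of that kind needs more randomness than the signals and one independent randomizer. We make no claim about the precise formulation in that paper.

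Our methods come from the theory of multiparameter stopping. The limit rules below are the optional increasing paths of \citet{Wal} and \citet{Man}. \citet{Dal} uses randomized paths to prove that the continuous-time two-armed bandit problem has an optimal solution, and the planar step in the proof of Theorem \ref{thm:two} is in the spirit of his argument. The obstruction in Theorem \ref{thm:three} is a discrete form of the equation of \citet{Ts75}, studied by \citet{Yor}. The new step is to make the distribution of the final shares force that equation on every competing rule.

Two other differences between two and three dimensions are known, and neither gives our result. \citet{DTW} show that randomized stopping points in three discrete parameters need not be mixtures of nonrandomized ones. On a finite grid, however, every randomized \emph{design} is a mixture of nonrandomized designs. \citet{Ts97} shows that Walsh's Brownian motion on three rays does not generate a Brownian filtration. That process can nevertheless be produced by allocating time among independent arms \citep{BZZ}.

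Section \ref{sec:mot} gives two motivating examples. Section \ref{sec:two} defines the limit bandit and states the representation theorem, and Section \ref{sec:three} presents the counterexample. Section \ref{sec:app} considers risk bounds, optimal designs, and entire allocation paths. The Appendix gives the proofs.

\section{Motivation}\label{sec:mot}

{\bf Example 1: Frequent Updating}

An online experiment revises its assignment rule after every few subjects. The rule may be discontinuous, and may depend on the history through a fitted model. One would like to study the final estimator by studying rules in a Gaussian bandit, without deriving a diffusion limit for the algorithm. Theorem \ref{thm:two} permits this for every two-armed algorithm. It also permits it for any number of arms when the assignment probabilities are clipped away from zero.

\medskip
\noindent{\bf Example 2: A Protected Control Arm}

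A trial reserves a fixed share of its patients for a control arm and divides the rest adaptively among experimental treatments. Any treatment may be suspended and later resumed. With two experimental treatments, every limit of such trials is represented in the Gaussian bandit. With three, some limits are not.

\section{Asymptotic Representation with Two Unprotected Arms}\label{sec:two}

There are $n$ units and $K\ge2$ arms $k=0,\dots,K-1$. The $i$th unit assigned to arm $k$ has outcome $\xi_{k,i}\sim P_{\theta,k}$, and these outcomes are independent. We consider local parameters $\theta_0+h/\sqrt n$, with $\theta_0$ interior, and write $\stackrel{h}{\leadsto}$ for weak convergence along this sequence.

\begin{assumption}\label{asm:dqm}
Each model $P_{\theta,k}$ is differentiable in quadratic mean at $\theta_0$, with score $\psi_k$ and possibly singular Fisher information $J_k$.
\end{assumption}

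A \emph{design} assigns each unit using earlier assignments and outcomes, and possibly an independent randomizer. Batched designs are a special case. Let $nq_{k,n}(t)$ count the units among the first $nt$ that are assigned to arm $k$, and let
\[
Z_{k,n}(r)=n^{-1/2}\sum_{i\le nr}\psi_k(\xi_{k,i}).
\]
Both are interpolated linearly. Fix reporting dates $0<\lambda_1<\dots<\lambda_D=1$, and let $S_{d,n}$ be a Euclidean statistic based on the first $\lfloor n\lambda_d\rfloor$ units and the randomizer. The design may adapt freely between these dates.

The \emph{limit bandit} consists of $U\sim\text{Unif}[0,1]$ and the processes
\[
Z_k(r)=rJ_kh+J_k^{1/2}W_k(r),\qquad 0\le r\le1,
\]
where $U$ and the standard Brownian motions $W_k$ are independent. For $s\in\mathbb R_+^K$, put $|s|=\sum_ks_k$ and $Z(s)=(Z_k(s_k))_k$. Let $Z^s$ denote the paths $Z_k(\cdot\wedge s_k)$, and let $\G_s$ be the completion of $\sigma(U,Z^s)$. Inequalities between vectors are coordinatewise.

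A \emph{limit rule} consists of a continuous nondecreasing process $q$ in $\mathbb R_+^K$ with $|q(t)|=t$, and statistics $T_1,\dots,T_D$, such that
\[
\{q(t)\le s\}\in\G_s,\qquad \{T_d\in E,\ q(\lambda_d)\le s\}\in\G_s
\]
for all $t\in[0,1]$, all $s$, and all Borel sets $E$. Thus each decision uses only $U$ and the data already read. A rule in the stationary batched bandit of \citet{HP} is of this form, with increments of the $Z_k$ as its batch observations.

\begin{assumption}\label{asm:floor}
There are $\kappa\in(0,1)$ and a nonempty set $\K$ of unprotected arms such that, under $\theta_0$, for all $r<t$ and $k\notin\K$,
\[
q_{k,n}(t)-q_{k,n}(r)\ge\kappa(t-r)-o_p(1),\qquad
\sum_{l\in\K}\big[q_{l,n}(t)-q_{l,n}(r)\big]\ge\kappa(t-r)-o_p(1).
\]
\end{assumption}

The assumption always holds when $\K$ contains all the arms. It holds for any $\K$ when the assignment probabilities are clipped.

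\begin{theorem}\label{thm:two}
Suppose that Assumptions \ref{asm:dqm} and \ref{asm:floor} hold and that $\K$ has at most two elements. If $\big(q_n(\lambda_d),S_{d,n}\big)_{d\le D}\stackrel{h}{\leadsto}\mathcal L_h$ for every $h$, then there is a limit rule with
\[
\big(q(\lambda_d),T_d\big)_{d\le D}\sim\mathcal L_h\qquad\text{for every }h.
\]
\end{theorem}

The proof uses two observations. First, a protected arm can be read ahead, because the design is certain to need those observations later. Second, an increasing path in the plane passes on one side or the other of any point $s$, and the side is decided by the data below $s$. Conditional quantiles of the path, given \emph{all} the Gaussian data, therefore turn out to be nonanticipating. A path in three dimensions has no sides.

\section{Failure of the Representation with Three Arms}\label{sec:three}

For the counterexamples we take $\theta\in\mathbb R^K$ and let $P_{\theta,k}$ depend only on $\theta_k$, with unit information. We call this the \emph{scalar model}. It includes $P_{\theta,k}=N(\theta_k,1)$, and we may write $Z_k(r)=rh_k+W_k(r)$ with $W_k$ real-valued.

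\subsection{Intuition: A Braid of Two Designs}\label{sec:braid}

Fix points $a_1>a_0>a_{-1}>\cdots$ decreasing to zero. Write $x_j$, $y_j$, and $z_j$ for the interval $(a_j,a_{j+1}]$ in arms $0$, $1$, and $2$, and call these the \emph{cells} of index $j$. The experiment runs through rounds $j=\dots,-2,-1,0$. Round $j$ has a state $\sigma_j\in\{-1,+1\}$, and samples cells in the order
\begin{equation}\label{eq:schedule}
x_j,\ [z_{j-1}],\ y_j\quad\text{if }\sigma_j=+1;\qquad\quad
y_j,\ [z_{j-1}],\ z_j,\ x_j\quad\text{if }\sigma_j=-1.
\end{equation}
The bracketed cell is skipped if it has already been sampled. After round $0$, the remaining budget goes to arm $0$. The state evolves by
\begin{equation}\label{eq:rec}
\sigma_{j+1}=e_j\sigma_j,\qquad
e_j=\begin{cases}\sgn Z_2(a_j),&j\text{ even},\\ 1,&j\text{ odd}.\end{cases}
\end{equation}
The sign $e_j$ is known by the end of round $j$.

Given the data, \eqref{eq:rec} has two solutions, $\sigma$ and $-\sigma$. We call the two resulting allocation paths \emph{strands}. Their projections on arms $0$ and $1$ pass on opposite sides of each square $[a_j,a_{j+1}]^2$. At the corner $(a_j,a_j)$, arm $2$ rests at $a_{j-1}$ on one strand and at $a_j$ on the other. So the strands meet only at the origin. Without the third arm they would meet at every corner, and a rule could always take the upper route.

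A finite-sample design simply joins one strand in some early round. In the limit there is no first round, and each $\sigma_j$ is a fair coin independent of $Z$. Yet the coin cannot be tossed in advance. If $U$ determined $\sigma_0$, for example, then \eqref{eq:rec} would make earlier states depend on later data.

This is not yet a counterexample, because final shares do not usually reveal the order of sampling. We therefore let each cell, with small probability, \emph{call} one of the other two arms. Its own arm and the called arm are then frozen, and the third arm receives the remaining budget. Calls are read from the trailing digits of the data, so they are almost unpredictable. To match the law of the final shares, a competing rule must keep each arm where a call would need to find it. This confines the rule to the braid, up to summable errors.

\subsection{The General Result}

Let $N_n=q_n(1)$ be the final shares and $Y_n=Z_n(N_n)$ the final scores. We call $(N_n,Y_n)$ the \emph{final table}.

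\begin{theorem}\label{thm:three}
Consider the scalar model under Assumption \ref{asm:dqm}. Let $\K$ have at least three elements, and let $B_n\to\infty$. There are nonrandomized designs with at most $B_n$ batches that satisfy Assumption \ref{asm:floor}, whose final tables converge in distribution under every $h$, and for which the following hold.
\begin{enumerate}
\item[(a)] No limit rule has final shares $q(1)$ distributed as the limit of $N_n$ under every $h$.
\item[(b)] No limit rule, whatever its shares, has a final statistic distributed as the limit of $(N_n,Y_n)$ under every $h$.
\end{enumerate}
\end{theorem}

\noindent{\bf Remarks on the Theorem:}

Theorems \ref{thm:two} and \ref{thm:three} give an exact boundary. In the scalar model, the representation holds for all designs satisfying Assumption \ref{asm:floor} if and only if $\K$ has at most two elements.

Part (b) says that no design in the limit bandit with the same total sample size dominates the limit of the final tables in Blackwell's sense.

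What fails is the assumption that the extra randomness can be drawn at the start. Lemma \ref{lem:relaxed} in the Appendix shows that a representation always exists if $\G_s$ may be replaced by a larger filtration that does not anticipate the signals.

The designs are constructed for the purpose. We do not claim that a commonly used algorithm behaves in this way.

\section{Applications}\label{sec:app}

\subsection{Risk Bounds}

A limit that cannot be represented can still be approximated.

\begin{proposition}\label{prop:approx}
Under Assumption \ref{asm:dqm}, suppose that $(N_n,S_n)\stackrel{h}{\leadsto}\mathcal L_h$ for every $h$, where $S_n$ is a final statistic. Then there is a sequence of limit rules whose final shares and statistics converge in distribution to $\mathcal L_h$ for every $h$.
\end{proposition}

For bounded continuous losses, lower bounds on Bayes risk computed over limit rules are therefore valid for any number of arms. Together with Theorem \ref{thm:three}, the proposition shows that the families of laws generated by limit rules do not form a closed set when $K\ge3$.

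\subsection{Optimal Designs}

Without closedness, an optimum need not exist. The next result contrasts with the two-armed existence theorem of \citet{Dal}.

\begin{proposition}\label{prop:opt}
In the scalar model with $K=3$ and $h=0$, there is a bounded reward process $(X_s)_{s\in[0,1]^3}$, continuous in $s$ and with $X_s$ a function of $Z^s$, such that no limit rule maximizes $E\int_0^1X_{q(t)}\,dt$.
\end{proposition}

\subsection{Entire Allocation Paths}

Theorem \ref{thm:two} allows any finite set of reporting dates. It does not extend to the whole path, even with two protected arms.

\begin{proposition}\label{prop:path}
In the scalar model with $K=2$, there are designs that sample each arm at an asymptotic rate of at least $1/4$, for which $q_n$ converges in distribution in $C([0,1],\mathbb R^2)$ under every $h$, but no limit rule has a path with these limit laws for every $h$.
\end{proposition}

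\section{Conclusion}

With a fixed number of batches, the number of arms plays no role in the validity of the Gaussian representation. With an unrestricted number, the representation holds for two unprotected arms and fails for three, and clipping restores it. We have assumed a fixed total sample size and outcome distributions that do not change over time. Theorem \ref{thm:two} does not cover early stopping, or a pair of unprotected arms that may both be suspended at once.

\begin{thebibliography}{99}
\bibitem[Adusumilli(2023)]{Ad23} Adusumilli, K. (2023). Optimal tests following sequential experiments. arXiv:2305.00403.
\bibitem[Adusumilli(2025)]{Ad25} Adusumilli, K. (2025). Risk and optimal policies in bandit experiments. \emph{Econometrica} 93.
\bibitem[Adusumilli(2026)]{Ad26} Adusumilli, K. (2026). Continuous time asymptotic representations for adaptive experiments. Preprint.
\bibitem[Bayraktar et al.(2022)]{BZZ} Bayraktar, E., J. Zhang, and X. Zhang (2022). Walsh diffusions as time changed multi-parameter processes. arXiv:2204.07101.
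\bibitem[Chen and Andrews(2023)]{CA} Chen, J. and I. Andrews (2023). Optimal conditional inference in adaptive experiments. Preprint.
\bibitem[Dalang(1990)]{Dal} Dalang, R. C. (1990). Randomization in the two-armed bandit problem. \emph{Annals of Probability} 18, 218--225.
\bibitem[Dalang et al.(1988)]{DTW} Dalang, R. C., L. E. Trotter, and D. de Werra (1988). On randomized stopping points and perfect graphs. \emph{Journal of Combinatorial Theory B} 45, 320--344.
\bibitem[Fan and Glynn(2021)]{FG} Fan, L. and P. W. Glynn (2021). Diffusion approximations for Thompson sampling in the small gap regime. arXiv:2105.09232.
\bibitem[Gallai(1967)]{Gal} Gallai, T. (1967). Transitiv orientierbare Graphen. \emph{Acta Mathematica Academiae Scientiarum Hungaricae} 18, 25--66.
\bibitem[Higbee(2026)]{Hig} Higbee, S. D. (2026). Experimental design for policy choice. arXiv:2609.10971.
\bibitem[Hirano and Porter(2023)]{HP} Hirano, K. and J. R. Porter (2023). Asymptotic representations for sequential decisions, adaptive experiments, and batched bandits. arXiv:2302.03117.
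\bibitem[Kuang and Wager(2021)]{KW} Kuang, X. and S. Wager (2021). Weak signal asymptotics for sequentially randomized experiments. arXiv:2101.09855.
\bibitem[Mandelbaum(1987)]{Man} Mandelbaum, A. (1987). Continuous multi-armed bandits and multiparameter processes. \emph{Annals of Probability} 15, 1527--1556.
\bibitem[Tsirelson(1975)]{Ts75} Tsirelson, B. (1975). An example of a stochastic differential equation having no strong solution. \emph{Theory of Probability and Its Applications} 20, 416--418.
\bibitem[Tsirelson(1997)]{Ts97} Tsirelson, B. (1997). Triple points: from non-Brownian filtrations to harmonic measures. \emph{Geometric and Functional Analysis} 7, 1096--1142.
\bibitem[van der Vaart(1998)]{vdV} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem[Walsh(1981)]{Wal} Walsh, J. B. (1981). Optional increasing paths. \emph{Lecture Notes in Mathematics} 863, 172--201.
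\bibitem[Yor(1992)]{Yor} Yor, M. (1992). Tsirel'son's equation in discrete time. \emph{Probability Theory and Related Fields} 91, 135--152.
\end{thebibliography}

\appendix
\section{Proofs}

Probabilities refer to $h=0$ unless stated otherwise. We continue each $Z_k$ beyond $1$ with zero drift, and $s+\eta$ means that $\eta$ is added to every coordinate. The law under $h$ then has density
\[
L(h)=\exp\sum_k\Big(h'Z_k(1)-\tfrac12h'J_kh\Big).
\]

Call a complete right-continuous filtration $(\F_s)_{s\in\mathbb R_+^K}$ \emph{compatible} if $Z^s$ is $\F_s$-measurable and the increments of $Z$ after $s$ are independent of $\F_s$. The filtration $(\G_s)$ is compatible, by the right-continuity of augmented Brownian filtrations. A random $M\in[0,1]^K$ is a \emph{stopping point} if $\{M\le s\}\in\F_s$ for all $s$. A random element $H$ of a Polish space is a \emph{record at $M$} if $M$ is a function of $H$ and $\{H\in E,\,M\le s\}\in\F_s$ for all $s$ and Borel $E$.

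For a record $H$ at $M$, the increments of $Z$ after $M$ form a copy of $Z$ independent of $(H,Z^M)$. This strong Markov property follows as usual by rounding $M$ up to a dyadic grid. It gives
\begin{equation}\label{eq:lr}
E[L(h)\mid H,Z^M]=\exp\sum_k\Big(h'Z_k(M_k)-\tfrac12M_kh'J_kh\Big).
\end{equation}

\begin{lemma}\label{lem:relaxed}
Suppose that Assumption \ref{asm:dqm} holds and $S_n=(S_{d,n})_d$ is tight under $\theta_0$. Along a subsequence, $(Z_n,q_n,S_n)\stackrel{0}{\leadsto}(Z,q,S)$, and the limit under $h$ has density $L(h)$ with respect to this law. Let $\Hh_t$ be generated by $q|_{[0,t]}$ and the $S_d$ with $\lambda_d\le t$. There is a compatible filtration with the following property. If $T\le1$ is an $(\Hh_t)$-stopping time, $H$ is $\Hh_T$-measurable, and $M\ge q(T)$ is a function of $H$, then $H$ is a record at $M$.
\end{lemma}

\noindent{\bf Proof:}
Tightness follows from Donsker's theorem and the Lipschitz property of $q_n$. As in \citet{HP}, we use the likelihood ratio of the potential data $(\xi_{k,i})_{k,\,i\le n}$. It converges jointly to $L(h)$, so Le Cam's third lemma gives the limits under $h$ \citep[Theorems 6.6 and 7.2]{vdV}.

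Fix $s$, $t$, and $\eta>0$. Let $f$ be a bounded continuous function of $Z^s$, $q|_{[0,t]}$, and the $S_d$ with $\lambda_d\le t$. Let $\chi_\eta$ be continuous with values in $[0,1]$, equal to one on $[0,s]$ and zero outside $[0,s+\eta]$. The finite-sample version of $f\chi_\eta(q(t))$ depends only on the randomizer and the first $\lceil n(s_k+\eta)\rceil$ outcomes of each arm $k$. For large $n$ it is therefore independent of the increments of $Z_n$ after $s+2\eta$.

Let $n\to\infty$ and then $\eta\downarrow0$. It follows that the events
\[
E\cap E'\cap\{q(t)\le s\},\qquad E\in\Hh_t,\quad E'\in\sigma(Z^s),\quad t\in[0,1],
\]
are independent of the increments after $s$. Since $q$ is nondecreasing, they form a $\pi$-system. The $\sigma$-fields $\F^0_s$ that they generate increase with $s$, and the completions $\F_s$ of $\bigcap_{\eta>0}\F^0_{s+\eta}$ are compatible. Finally, for every $\eta>0$,
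\[
\{H\in E,\,M\le s\}=\bigcup_{r\in\mathbb Q\cap[0,1]}\{H\in E,\,M\le s,\,T\le r\}\cap\{q(r)\le s+\eta\}\in\F^0_{s+\eta}.\qquad\Box
\]

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:two}:}

Take $(Z,q,S)$ and $(\F_s)$ from Lemma \ref{lem:relaxed}. It suffices to reproduce the law of $(q(\lambda_d),S_d)_d$ jointly with $Z$ under $h=0$, since reweighting by $L(h)$ then matches the laws under every $h$.

A \emph{copy} of a record $H$ at $M$ is a $(\G_s)$-record $\tilde H$ at $\tilde M=M(\tilde H)$ with $(Z,\tilde H)\sim(Z,H)$, together with a continuous nondecreasing path $\tilde q$ from $0$ to $\tilde M$. We require that $|\tilde q(t)|=t\wedge|\tilde M|$ and that each $\tilde q(t)$ be a $(\G_s)$-stopping point. Split $U$ into a sequence of independent uniforms. We give two ways to extend a copy, each using a fresh uniform $U'$.

\medskip\noindent\emph{Step 1: moving to a known point.}
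Suppose that $M'\ge M$ is a function of $H$ and that $(H,V)$ is a record at $M'$. By the strong Markov property, the law of $V$ given $(Z,H)$ depends only on $(H,Z^{M'})$. Hence $(Z,H,V)\sim(Z,H,\varphi(H,Z^{M'},U'))$ for a measurable $\varphi$. Put $\tilde V=\varphi(\tilde H,Z^{\tilde M'},U')$, and let the new piece of path $\tilde m$ be the segment from $\tilde M$ to $\tilde M'$. Its points are functions of $\tilde H$ that dominate $\tilde M$, so they are stopping points. Also $(\tilde H,\tilde V)$ is a record at $\tilde M'$.

\medskip\noindent\emph{Step 2: moving two arms by a known total.}
Suppose that a continuous nondecreasing path $m$ runs from $M$ to $M'$, that it moves only arms $0$ and $1$, and that $|M'|$ is a function of $H$. Parametrize it so that $|m(t)|=t$ on $[|M|,|M'|]$, and hold it constant outside this interval. Suppose that each $m(t)$ is a stopping point. We copy the record $(H,M')$ at $M'$.

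The total $\rho(t)=m_0(t)+m_1(t)$ is a function of $H$. Fix a regular conditional law of the path $m$ given $(Z,H)$, and evaluate it at $(Z,\tilde H)$. Let $\tilde m_0(t)$ be the $U'$-quantile of $m_0(t)$ under this law. Put $\tilde m_1=\rho-\tilde m_0$ and leave the other arms at $\tilde M$. For $t<t'$, the inequalities
\[
m_0(t)\le m_0(t')\le m_0(t)+\rho(t')-\rho(t)
\]
pass to quantiles. So $\tilde m$ is continuous and nondecreasing. It starts at $\tilde M$, and its endpoint has the correct joint law with $(Z,\tilde H)$.

To see that $\tilde m(t)$ is a stopping point, fix $s$ and let $E=\{M\le s,\ \rho(t)\le s_0+s_1\}\in\F_s$. On $E$, the inequality $m_0(t)>s_0$ implies $m_1(t)<s_1$. By continuity, for every $\eta>0$,
\[
E\cap\{m_0(t)>s_0\}=E\cap\bigcup_{r\in\mathbb Q,\ r\le t}\{m_0(r)>s_0,\ m(r)\le s+\eta\}.
\]
This event is therefore in $\F_s$, and so is its analog for arm $1$. On $E$ the record $H$ is $\F_s$-measurable. Compatibility then gives
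\[
P(m_k(t)>s_k\mid Z,H)=f_k(H,Z^s)\quad\text{on }E,\qquad k=0,1,
\]
for measurable $f_k$. Let $\tilde E$ be $E$ evaluated at $\tilde H$. Up to null sets,
\[
\{\tilde m(t)\le s\}=\tilde E\cap\big\{f_1(\tilde H,Z^s)<U'\le1-f_0(\tilde H,Z^s)\big\}\in\G_s .
\]

\medskip\noindent\emph{Step 3: joining the pieces.}
After either step, the joined path lies below $s$ at time $t$ on the event
\[
\{\tilde q(t)\le s,\ |\tilde q(t)|=t\}\cup\{\tilde M\le s,\ |\tilde M|<t,\ \tilde m(t)\le s\}\in\G_s .
\]
So we have a copy of the extended record. If we make a sequence of extensions with $M^i\uparrow M^\infty$, the whole sequence is a record at $M^\infty$ and has a copy. Indeed $\{M^\infty\le s\}=\bigcap_i\{M^i\le s\}$, and the same identity applies to the copied points and paths.

\medskip\noindent\emph{Step 4: reading ahead.}
Enlarging $\K$ and relabeling if necessary, take $\K=\{0,1\}$. Almost surely, $p=q_0+q_1$ and each $q_k$ with $k\ge2$ increase at rate at least $\kappa$. Let $a<b$ be consecutive elements of $\{0,\lambda_1,\dots,\lambda_D\}$. Suppose that we have copied an $\Hh_a$-measurable record at $q(a)$ containing everything reported so far. Define stopping times by $t_0=a$ and
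\[
p(t_{i+1})-p(t_i)=\kappa^2(b-t_i).
\]
Then $\kappa^2(b-t_i)\le t_{i+1}-t_i\le\kappa(b-t_i)$, so $t_i\uparrow b$. For $k\ge2$ put $\mu^i_k=q_k(t_i)+\kappa(b-t_i)$. These satisfy
\[
q_k(t_{i+1})\le\mu_k^i\le\mu_k^{i+1},\qquad \mu_k^i\uparrow q_k(b).
\]

At stage $i$, the record contains $(t_i,q(t_i))$. First use Step 1 to move to $(q_0(t_i),q_1(t_i),\mu^i)$. Next apply Step 2 to the path $(q_0(r),q_1(r),\mu^i)$, $t_i\le r\le t_{i+1}$. Its total length is known. Its point with any given total is determined by the history up to a stopping time $T$ and dominates $q(T)$, so it is a stopping point by Lemma \ref{lem:relaxed}. Finally use Step 1, without moving, to add $(t_{i+1},q(t_{i+1}))$ to the record. Lemma \ref{lem:relaxed} shows that this is again a record.

By Step 3 we obtain a copy of a record at $q(b)$, and Step 1 adds the statistic reported at date $b$. Induction over the dates completes the proof. \hfill$\Box$

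\bigskip
We now fix the grid for the counterexamples. Let $\delta_j=2^{j-2}$, and let $W$ be a standard Brownian motion. Given $a_1$, choose $a_0,a_{-1},\dots$ in turn so that, for every even $j\le0$, we have $a_{j-1}\le a_j/2$ and
\begin{align}
P\big(\sgn W(a_j)\ne\sgn W(a_{j+1})\big)&\le\delta_j^2,\label{eq:short}\\
P\big(\sgn W(a_j)\ne\sgn[W(a_j)-W(a_{j-1})]\big)&\le\delta_j.\label{eq:long}
\end{align}
It suffices to take $a_j$ close to $a_{j+1}$, and then $a_{j-1}$ small. Define $e_j$ as in \eqref{eq:rec}, with $W$ in place of $Z_2$. The next lemma is a version of the argument of \citet{Ts75} and \citet{Yor} that tolerates errors.

\begin{lemma}\label{lem:sign}
Let $R$ be independent of $W$. There are no random signs $\sigma_j$, $j\le0$, each measurable with respect to the completion of $\sigma(R,W|_{[0,a_j]})$, such that $\sum_{j<0}P(\sigma_{j+1}\ne e_j\sigma_j)<\infty$.
\end{lemma}

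\noindent{\bf Proof:}
By \eqref{eq:long}, we may replace $e_j$ for even $j$ by the sign of $W(a_j)-W(a_{j-1})$. Choose $J$ with $\sum_{j<J}P(\sigma_{j+1}\ne e_j\sigma_j)<1/4$. For odd $i<J-1$, we have $\sigma_J=\sigma_i\prod_{i\le j<J}e_j$ with probability greater than $3/4$.

Reflect the increments of $W$ on $[a_i,a_{i+1}]$. This preserves the law of $(R,W)$ and the value of $\sigma_i$, and it reverses exactly one factor in the product. It therefore reverses $\sigma_J$ with probability greater than $1/2$. On the other hand, $\sigma_J$ is approximated in $L^1$, as $i\to-\infty$, by its conditional expectation given $R$ and the increments after $a_{i+1}$. The reflection leaves that conditional expectation unchanged, so the probability of reversal tends to zero. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:three}:}

Let $\{0,1,2\}\subset\K$. Every arm $k\ge3$ is sampled at the constant rate $1/K$, so Assumption \ref{asm:floor} holds. Arms $0,1,2$ share the budget $3/K$. Take $a_1=1/(2K)$ and $W=Z_2$.

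\medskip\noindent\emph{Step 1: the limit law.}
For $r=1,2$, say that the cell of index $i$ in arm $k$ \emph{calls} arm $k+r$ (mod $3$) if the fractional part of $\beta_iZ_k(a_{i+1})$ lies in $[(r-1)\delta_i,r\delta_i)$. The fractional part of a normal variable tends to the uniform law as its variance grows, uniformly in its mean. We can therefore choose $\beta_i$ so large that each such call $C$ satisfies
\begin{equation}\label{eq:call}
\delta_i(1-\delta_i)\le P\big(C\mid Z_k|_{[0,a_i]}\big)\le\delta_i(1+\delta_i).
\end{equation}
The same bounds hold if we also condition on the other arms and on any variable independent of $Z$. Almost surely, only finitely many cells call.

Let $\sigma_0$ be a fair sign independent of $Z$, and define the other states by \eqref{eq:rec}. Each $\sigma_j$ is then a fair sign independent of $Z$. Follow \eqref{eq:schedule} until a completed cell calls. At that point freeze its arm and the called arm, and give the rest of the budget to the third. If no completed cell calls, finish on arm $0$. Let $N^*$ be the final shares and $Y^*=Z(N^*)$.

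\medskip\noindent\emph{Step 2: the designs.}
Fix $m$. The first batch brings arms $0,1,2$ to $a_{-m}$. Let $\sigma_{-m}$ be the sign of the sum of the first $\lfloor\sqrt n\rfloor$ scores of arm $0$, with $\sgn0=1$. Run rounds $-m,\dots,0$ as in Step 1, with one cell per batch, using $Z_n$ for $Z$ and rounding sample sizes. This takes at most $3m+5$ batches.

The initial sign is asymptotically fair and independent of $Z_n$. The later decisions are almost surely continuous functions of finitely many values of $Z$. Hence the shares and $Z_n$ converge jointly under $\theta_0$ to their Gaussian counterparts $(N^{(m)},Z)$. Identify the initial sign with $\sigma_{-m}$ from Step 1. Then $N^{(m)}=N^*$ unless a cell of index at most $-m$ calls, which has probability $O(2^{-m})$.

Let $m=m_n\to\infty$ slowly enough that $3m_n+5\le B_n$ for large $n$ and $(N_n,Z_n)\stackrel{0}{\leadsto}(N^*,Z)$. For small $n$ use one batch. By Lemma \ref{lem:relaxed} and \eqref{eq:lr}, the final table converges under $h$ to the law with density $\ell_h$ relative to that of $(N^*,Y^*)$, where
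\[
\ell_h(N,Y)=\exp\sum_k\big(h_kY_k-\tfrac12h_k^2N_k\big).
\]

\medskip\noindent\emph{Step 3: the shares determine the table.}
Suppose, contrary to (a), that a limit rule $q$ has shares $N=q(1)$ with the required laws. Put $Y=Z(N)$. By \eqref{eq:lr},
\[
E[f(N)\ell_h(N,Y)]=E[f(N^*)\ell_h(N^*,Y^*)]
\]
for all $h$ and bounded $f$. Absorbing the bounded factor $\exp(\sum_kh_k^2N_k/2)$ into $f$ gives $E[f(N)e^{h'Y}]=E[f(N^*)e^{h'Y^*}]$. By uniqueness of Laplace transforms,
\begin{equation}\label{eq:table}
(N,Y)\sim(N^*,Y^*)\qquad\text{under }h=0.
\end{equation}

For a cell $c$ of index $i$ in arm $k$, let $\tau(c)=\inf\{t:q_k(t)>a_i\}$, with $\inf\emptyset=\infty$. Write $c\prec c'$ if $\tau(c)<\tau(c')$. If $c'$ has index $i'$ and lies in arm $l\ne k$, then for every $\eta>0$,
\[
\{c\prec c'\}=\bigcup_{r\in\mathbb Q\cap[0,1]}\{a_i<q_k(r)\le a_i+\eta,\ q_l(r)\le a_{i'}\}.
\]
By right-continuity, this event is determined by $U$, $Z_k|_{[0,a_i]}$, $Z_l|_{[0,a_{i'}]}$, and the remaining arms. In particular, define
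\begin{equation}\label{eq:state}
\tilde\sigma_j=+1\text{ on }Q_j:=\{x_j\prec z_j\},\qquad\tilde\sigma_j=-1\text{ otherwise}.
\end{equation}
These signs have the measurability required in Lemma \ref{lem:sign}, with $R$ consisting of $U$ and the arms other than $2$. We will show that they satisfy \eqref{eq:rec} up to summable errors.

\medskip\noindent\emph{Step 4: the table constrains the order.}
Fix $j\le-2$. For $v=\pm1$ let $A_v=\{e_j=v\}$, and put $u_{+1}=x_{j+1}$ and $u_{-1}=y_{j+1}$. Each row below lists two cells $c,c'$ and an event $A$. It also gives the probability $\pi$ that $A$ occurs and $c$ precedes $c'$ in the schedule \eqref{eq:schedule}, when calls are ignored.
\[
\begin{array}{c|ccc|c|c}
\text{row}&c&c'&A&\text{on $A$, $c$ precedes $c'$}&\pi\\\hline
1&y_j&z_j&\Omega&\text{always}&1\\
2&x_j&y_{j+1}&\Omega&\text{always}&1\\
3&x_j&y_j&\Omega&\text{iff }\sigma_j=+1&1/2\\
4&z_j&x_j&\Omega&\text{iff }\sigma_j=-1&1/2\\
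5&u_v&z_j&A_v&\text{iff }\sigma_j=+1&P(A_v)/2\\
6&z_j&u_{-v}&A_v&\text{always}&P(A_v)\\
7&x_{j+1}&z_{j+1}&A_v&\text{iff }\sigma_j=v&P(A_v)/2
\end{array}
\]
We claim that, in every row, the competing rule satisfies
\begin{equation}\label{eq:audit}
P(A\cap\{c\prec c'\})\ge\pi-O(\delta_j),
\end{equation}
with an absolute constant.

Let $k,i,l,i'$ be as in Step 3, so that $i\in\{j,j+1\}$, and let $C$ be the event that $c$ calls arm $l$. Let $\Gamma$ be the set of tables in which $N_k=a_{i+1}$, the value $Y_k$ makes that call, and $N_l\le a_{i'}$. In rows 5--7 with $j$ even, require also that $N_2\in\{a_j,a_{j+1}\}$ and $\sgn Y_2=v$, and let $F$ be the event in \eqref{eq:short}. In all other cases let $F=\emptyset$. In those cases either $A=\Omega$, or $A$ is empty and there is nothing to prove.

If $(N,Y)\in\Gamma$, then $C$ occurs and $\tau(c)<\infty=\tau(c')$. Moreover $A$ or $F$ occurs. The event $A\cap\{c\prec c'\}$ depends on arm $k$ only up to $a_i$. Thus \eqref{eq:call} gives
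\[
P\big((N,Y)\in\Gamma\big)\le\delta_i(1+\delta_i)\,P(A\cap\{c\prec c'\})+\delta_j^2.
\]

For the design of Step 1, suppose that $A$ and $C$ occur, that $c$ precedes $c'$, that $F$ does not occur, and that no other cell of index at most $j+1$ calls. Then $c$ makes the first call. In rows 5--7, arm $2$ is one of the two frozen arms and stands at $a_j$ or $a_{j+1}$. Hence $(N^*,Y^*)\in\Gamma$. The event of probability $\pi$ depends only on $\sigma_j$ and $Z_2(a_j)$, so \eqref{eq:call} applies to it. Also by \eqref{eq:call}, the probability that $C$ occurs together with another call of index at most $j+1$ is $O(\delta_j\sum_{r\le j+1}\delta_r)=O(\delta_j^2)$. Therefore
\[
P\big((N^*,Y^*)\in\Gamma\big)\ge\delta_i(1-\delta_i)\,\pi-O(\delta_j^2).
\]
The two probabilities are equal by \eqref{eq:table}. Dividing by $\delta_i(1+\delta_i)$ proves \eqref{eq:audit}.

\medskip\noindent\emph{Step 5: the order forces the recursion.}
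We now use the transitivity of $\prec$, in the manner of the forcing relation of \citet{Gal}. Let $j\le-3$. Write $E\lesssim E'$ if $P(E\setminus E')=O(\delta_j)$, and $E\approx E'$ if this holds in both directions.

Row 4 gives $P(Q_j)\le1/2+O(\delta_j)$. Row 1 gives $\{x_j\prec y_j\}\lesssim Q_j$. With row 3, these yield
\begin{equation}\label{eq:half}
Q_j\approx\{x_j\prec y_j\},\qquad P(Q_j)=\tfrac12+O(\delta_j).
\end{equation}
The same holds at $j+1$.

Row 2 and the inequality $\tau(x_j)\le\tau(x_{j+1})$ give $A_v\cap\{u_v\prec z_j\}\lesssim A_v\cap Q_j$. By row 5, the left side has probability at least $P(A_v)/2-O(\delta_j)$. Summing over $v$ and using \eqref{eq:half}, we obtain
\begin{equation}\label{eq:link}
A_v\cap Q_j\approx A_v\cap\{u_v\prec z_j\},\qquad P(A_v\cap Q_j)=\tfrac12P(A_v)+O(\delta_j).
\end{equation}
Row 6 now gives $A_v\cap Q_j\lesssim\{u_v\prec u_{-v}\}$. By \eqref{eq:half} at $j+1$,
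\begin{equation}\label{eq:incl}
A_{+1}\cap Q_j\lesssim A_{+1}\cap Q_{j+1},\qquad A_{-1}\cap Q_j\lesssim A_{-1}\setminus Q_{j+1}.
\end{equation}
Row 7 and \eqref{eq:half} at $j+1$ give $P(A_v\cap Q_{j+1})=P(A_v)/2+O(\delta_j)$. By \eqref{eq:link}, the two sides of each relation in \eqref{eq:incl} then have the same probability up to $O(\delta_j)$. So both relations hold with $\approx$, which means that
\[
P(\tilde\sigma_{j+1}\ne e_j\tilde\sigma_j)=O(\delta_j).
\]
This contradicts Lemma \ref{lem:sign} and proves (a).

\medskip\noindent\emph{Step 6: part (b).}
Suppose that a limit rule with table $(N,Y)$ has a final statistic $T=(N^\circ,Y^\circ)$ with the required laws. Then $|N^\circ|=|N|=1$ and
\[
E[\ell_h(N,Y)\mid T]=\ell_h(N^\circ,Y^\circ)\qquad\text{for every }h.
\]
Let $\mathbf 1$ be the vector of ones and $\iota_k$ the $k$th unit vector. Taking $h=\mathbf 1$ and $h=2\cdot\mathbf 1$ shows that $\exp(\sum_kY_k)$ has conditional mean $\exp(\sum_kY_k^\circ)$ and conditional variance zero. So $\sum_kY_k=\sum_kY_k^\circ$. Taking $h=\iota_k+\alpha\mathbf 1$ then gives
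\[
E\big[\ell_{\iota_k}(N,Y)e^{-\alpha N_k}\mid T\big]=\ell_{\iota_k}(N^\circ,Y^\circ)e^{-\alpha N_k^\circ}.
\]
The cases $\alpha=0,1,2$ imply $E[\ell_{\iota_k}(N,Y)(e^{-N_k}-e^{-N_k^\circ})^2]=0$. Hence $N=N^\circ$ almost surely, under every $h$, contradicting (a). \hfill$\Box$

\bigskip
\noindent{\bf Proof of Proposition \ref{prop:approx}:}

Fix $\kappa<1/K$. Assign an evenly spaced fraction $\kappa$ of the units to each arm and discard their outcomes. Run the original design on the other units. Complete its last $K\kappa n+O(1)$ steps with outcomes simulated under $\theta_0$, and report the statistic from the completed run.

By Assumption \ref{asm:dqm}, each simulated outcome has Hellinger affinity at least $1-C_h/n$ with the outcome it replaces. Integrating out one step at a time, the completed run has affinity at least $(1-C_h/n)^{K\kappa n+O(1)}$ with the original run. Their total variation distance is thus asymptotically $O(\sqrt\kappa)$ for each $h$. The actual shares differ from those of the completed run by at most $K\kappa+o(1)$.

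By Lemma \ref{lem:relaxed}, the new shares and statistic converge under every $h$ along a subsequence. Every arm is now protected, so Theorem \ref{thm:two} represents these limits. Let $\kappa\downarrow0$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Proposition \ref{prop:opt}:}

Take $a_1=1/4$. For a sign sequence $e$, let $\mathcal B(e)$ be the union of the two strands of Section \ref{sec:braid}, without calls and including the origin. Let $\nu_r$ be the conditional law of the sign sequence given $Z_2|_{[0,r]}$, and define
\[
X_s=-\int\operatorname{dist}\big(s,\mathcal B(e')\big)\,\nu_{s_2}(de').
\]
The distance is jointly continuous in $s$ and $e'$, for the product topology on signs. The map $r\mapsto\nu_r$ is weakly continuous, because the probabilities of cylinder sets are Brownian martingales. So $X$ is bounded, continuous, and adapted.

The union of the two pieces traced in round $j$ depends only on $e_{j-1}$, and it lies in $\{s_2\ge a_{j-1}\}$. The union of the two final pieces does not depend on the signs. Hence $X_s=0$ on $\mathcal B(e)$. For $r>0$, only finitely many signs are unknown at $r$, and $\nu_r$ gives positive mass to the true sequence. The origin is the only point of any braid with $s_2=0$. Hence $X_s<0$ off $\mathcal B(e)$.

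A rule can move straight to $(a_{-m},a_{-m},a_{-m})$ and then follow the strand through that point. Letting $m\to\infty$ shows that the supremum is zero. A maximizer would remain in $\mathcal B(e)$ at all times. Since the strands meet only at the origin, it would follow one of them. Its signs \eqref{eq:state} would then satisfy \eqref{eq:rec} exactly, contradicting Lemma \ref{lem:sign}. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Proposition \ref{prop:path}:}

Take $a_1=1/4$ and $W=Z_1$. Let $\sigma_0$ be a fair sign independent of $Z$. Set $\sigma_{j+1}=\sigma_j\sgn Z_1(a_{j+1})$ for even $j$ and $\sigma_{j+1}=\sigma_j$ for odd $j$. Give arm $0$ the share $1/2+\sigma_j/4$ on the first half of $[2a_j,2a_{j+1}]$ and the share $1/2-\sigma_j/4$ on the second half. Use equal shares after time $2a_1$. Then $q(2a_j)=(a_j,a_j)$, so each state is known when it is needed. As in Step 2 of the proof of Theorem \ref{thm:three}, this path is the limit, jointly with $Z$, of designs that use equal shares until time $2a_{-m_n}$.

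Suppose that a limit rule has the same path laws, and let $\tilde\sigma_j$ be the signs read from its path. For all small $\eta>0$, the sign $\tilde\sigma_j$ is determined by the stopping point $q(2a_j+\eta)\le(a_j,a_j)+\eta$. It is therefore $\G_{(a_j,a_j)}$-measurable. For odd $j$ we have $\tilde\sigma_{j+1}=\tilde\sigma_j$.

For even $j<0$, the event $\{\tilde\sigma_{j+1}=\tilde\sigma_j\}$ belongs to $\G_{(a_{j+1},a_{j+1})}$. As a test of $h=0$ against $h=(0,1)$, it has the same size and power as $\{Z_1(a_{j+1})>0\}$. By uniqueness in the Neyman--Pearson lemma, the two events agree almost surely. Then \eqref{eq:short} gives $P(\tilde\sigma_{j+1}\ne e_j\tilde\sigma_j)\le\delta_j^2$, contradicting Lemma \ref{lem:sign}. \hfill$\Box$

\end{document}
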